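\documentclass[1p,times,fleqn]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{rqm}[theorem]{Remark}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Minimax estimation for seasonal fractional ARIMA with stable innovations and arbitrary outliers via the empirical characteristic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The filter of an infinite variance time series can be estimated faster than $\sqrt n$, but the gain comes from a few huge observations, which gross errors can imitate or hide. We determine how much of it survives. The model is a stationary and invertible seasonal fractional ARIMA process with known orders and period, a compact non-redundant parameter set, and symmetric $\alpha$-stable innovations, $1<\alpha<2$. Fewer than $k$ of the $n$ observations are replaced by arbitrary values, chosen after seeing the sample. For all $1\le k\le n$, we prove that the minimax error in probability for the memory and ARMA parameters is of order $k^{2/\alpha-1}n^{-1/\alpha}+k/n$. For the tail index and the scale it is of order $n^{-1/2}+k/n$. Given $k$, both rates are attained simultaneously by an Empirical Characteristic Function (ECF) method which locates singularities of the characteristic function of blocks of fixed length. When $k$ is unknown, the same holds with the term $k^{2/\alpha-1}n^{-1/\alpha}$ multiplied by $(\log\log (k+16))^{1-1/\alpha}$, and no estimator avoids this factor for all $k$.
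\end{abstract}

\begin{keyword}
Seasonal Fractional ARIMA, Stable distributions, ECF estimate, Outliers, Minimax rate, Adaptation.
\end{keyword}

\end{frontmatter}

\section{Introduction}\noindent
The stable ARFISMA model of Diongue {\it et al.} \cite{DDM} adds seasonal long memory to the infinite variance fractional ARIMA model of Kokoszka and Taqqu \cite{KT1995}. In models of this kind, heavy tails help the statistician. If $\alpha$ is the tail index and $n$ the sample size, ARMA coefficients can be estimated with an error of order $n^{-1/\alpha}$ (Davis {\it et al.} \cite{DKL}, Davis \cite{Davis}, Andrews {\it et al.} \cite{ACD}). The Whittle estimator has an error of order $(n/\log n)^{-1/\alpha}$ for ARMA and fractional ARIMA processes (Mikosch {\it et al.} \cite{MGKA}, Kokoszka and Taqqu \cite{KT1996}). These rates are produced by a handful of very large innovations.\\

\noindent
Ndongo {\it et al.} \cite{NDDS} proposed to estimate all the parameters of the stable ARFISMA model by the Empirical Characteristic Function (ECF) method of Knight and Yu \cite{KY}. Their reasons were that likelihood methods are fragile when the data depart from the model, and that the ECF discards no information. They state a $\sqrt n$ central limit theorem, assuming identification and a weak dependence condition, and leave open the best choice of the weight and of the block length. Their two reasons pull in opposite directions, since the most informative observations are those which a robust method must distrust. One is thus led to ask what accuracy is possible when some observations are wrong, and whether the ECF can reach it.\\

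\noindent
Robust estimation for ARMA models has mostly been studied through influence functionals, bias and breakdown (e.g. Martin and Yohai \cite{MY}, Muler {\it et al.} \cite{MPY}). In regular parametric models, $k$ outliers lead to an error of order $n^{-1/2}+k/n$, so that up to $\sqrt n$ of them do not affect the rate (see Rieder \cite{Rieder}). Ch\'erief-Abdellatif and Alquier \cite{CA} prove a bound of this form, in kernel distance, for minimum distance estimators from weakly dependent data. Their estimators include ECF estimators with a fixed weight, and Alquier {\it et al.} \cite{AFP} develop the approach for time series. Error bounds for corrupted autoregressions are given by Bhatia {\it et al.} \cite{BJKK} and by Ruwanpathirana and Tyagi \cite{RT}. Diakonikolas {\it et al.} \cite{DGKPX} obtain optimal rates for regression when only the responses are corrupted. To our knowledge, the optimal rate under outliers was not known for infinite variance time series, even for the stable AR(1) process.\\

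\noindent
The objective of this paper is to find this rate for the stationary and invertible ARFISMA model with symmetric $\alpha$-stable innovations, $1<\alpha<2$. The orders and the period are known, and the parameter set is compact and non-redundant. If fewer than $k$ observations are replaced arbitrarily, we show that the minimax error for each memory or ARMA parameter is of order
\begin{equation}\label{rate}
r_n(k)=k^{2/\alpha-1}\,n^{-1/\alpha}+\frac kn,\qquad 1\le k\le n .
\end{equation}
Thus any unbounded number of outliers slows the rate, yet estimation remains faster than $\sqrt n$ exactly when $k=o(\sqrt n)$. The tail index and the scale have the classical rate $n^{-1/2}+k/n$. Given $k$, an ECF estimator with a fixed block length attains all these rates, whatever the strength of the memory. When $k$ is unknown, the first term of (\ref{rate}) has to be multiplied by a power of $\log\log k$, which we determine.\\

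\noindent
The estimator starts from the formula for the joint characteristic function given in \cite{NDDS}. Along suitable lines, this function has a singularity located exactly at a moving average coefficient, and we search for it in the ECF at a resolution which depends on $k$. For the lower bound, we split a change of the filter into a part that is statistically undetectable and a part that can be undone by altering few observations. Both steps must cope with the fact that, under long memory, one innovation affects all later observations and one outlier affects all later residuals.

Several tools are borrowed. Differencing to weaken the dependence is standard for ECF estimators (e.g. Ljungdahl and Podolskij \cite{LP}), and we use the dependence measure of Wu \cite{Wu} and the selection rule of Lepskii \cite{Lepski}. Clipping in least favourable pairs goes back to Huber \cite{Huber}. Transport costs are bounded along a flow as in Otto and Villani \cite{OV}. Iterated logarithms arise from many nearly independent scales in Spokoiny \cite{Spok} and in Carpentier and Kim \cite{CK}.\\

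\noindent
Section \ref{Sec.2} describes the model and the outliers. Section \ref{Sec.3} defines the estimators and gives their rates. Section \ref{Sec.4} contains the lower bounds, Section \ref{Sec.5} a comparison with other methods, and Section \ref{Sec.6} some final remarks. The proofs are in the appendices.

\section{Model}\label{Sec.2}
\subsection{Stable distributions}\noindent
Let $\nu=(\alpha,\sigma)\in(1,2)\times(0,\infty)$. A variable $Z$ is symmetric $\alpha$-stable (S$\alpha$S) with scale $\sigma$ if $\E e^{iuZ}=\exp(-\sigma^\alpha|u|^\alpha)$. Its density $f=f_\nu$ is positive and smooth in $(z,\nu)$. Uniformly for $\nu$ in compact sets,
\begin{equation}\label{dens}
f(z)\asymp(1+|z|)^{-1-\alpha},\qquad |f'|+|f''|\le Cf,\qquad |\partial_\nu f(z)|\le Cf(z)\log(2+|z|)
\end{equation}
(see DuMouchel \cite{DuM} and Andrews {\it et al.} \cite{ACD}). Hence, for $K>0$ and $\gamma>\alpha$,
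\begin{equation}\label{mom}
\E\min(|Z|,K)^\gamma\le C_\gamma K^{\gamma-\alpha},\qquad \E\min(|Z|,Z^2/K)\le CK^{1-\alpha}.
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\gamma$ is the $L^\gamma$ or $\ell^\gamma$ norm, and $C$ denotes constants which do not depend on $n$ or $k$. For independent symmetric variables $\xi_j$, vectors $b_j$ and $\gamma\ge1$, Khintchine's inequality gives
\begin{equation}\label{sum}
\Big\|\sum_j b_j\xi_j\Big\|_\gamma\le C_\gamma\Big(\sum_j|b_j|^{\gamma\wedge2}\Big)^{1/(\gamma\wedge2)}\sup_j\|\xi_j\|_\gamma ,
\end{equation}
with a constant independent of the dimension.

\subsection{Stable ARFISMA model}\noindent
Fix a period $s\ge1$ and orders $p,q,P,Q$. Let $\phi,\theta,\Phi,\Theta$ be real polynomials with constant term $1$ and degrees at most $p,q,P,Q$. Put
\[
c(z;\zeta)=\frac{\theta(z)\Theta(z^s)}{\phi(z)\Phi(z^s)}(1-z)^{-d}(1-z^s)^{-D}=\sum_{j\ge0}c_jz^j,\qquad \frac1{c(z;\zeta)}=\sum_{j\ge0}\pi_jz^j .
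\]
The vector $\zeta$ consists of $d$, $D$ and the coefficients of the polynomials. Any of these may be fixed at a known value and removed from $\zeta$, so ARMA and fractional ARIMA models are included. We call $\psi=(\nu,\zeta)$ \emph{admissible} if the four polynomials have no zero in $|z|\le1$ and
\begin{equation}\label{cond1}
1<\alpha<2,\qquad \sigma>0,\qquad |d+D|<1-\frac1\alpha,\qquad |D|<1-\frac1\alpha .
\end{equation}
The last two inequalities are the stationarity and invertibility conditions of \cite{DDM,NDDS}. The ARFISMA-S$\alpha$S process is
\[
X_t=\sum_{j\ge0}c_jZ_{t-j},
\]
where the $Z_t$ are i.i.d. with density $f_\nu$. We write $\PP_\psi$ for the law of $X=(X_1,\ldots,X_n)$.

\subsection{Outliers}\noindent
Let $d_H(x,x')=\#\{t:x_t\neq x'_t\}$ be the Hamming distance on $\R^n$. We observe a vector $x$ about which we know only that $d_H(x,X)<k$. The positions and values of the outliers may depend on the whole sample, and $k=1$ means clean data. For a Borel estimator $T$ of a subvector $\vartheta$ of $\psi$, the worst error is
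\[
\Err_k(T)=\sup\big\{|T(x)-\vartheta| :\ x\in\R^n,\ d_H(x,X)<k\big\}.
\]
This is a universally measurable function of $X$.

\section{ECF method and asymptotic properties}\label{Sec.3}
\subsection{ECF method}\noindent
Let $\Psi$ be a compact set of admissible parameters, and $\mathcal Z$ its projection on $\zeta$. We work with the seasonal differences
\[
U_t=X_t-X_{t-s}=\sum_{j\geq 0} a_jZ_{t-j},\qquad a(z)=\sum_{j\ge0}a_jz^j=(1-z^s)\,c(z;\zeta),
\]
where $a_0=1$ and $a_j=0$ for $j<0$. Put $\rho=p+q+s(P+Q+1)$ and consider the moving blocks $Y_t=(U_{t-\rho},\ldots,U_{t+2\rho})'$. The sample contains $n'=n-s-3\rho$ of them.
\begin{enumerate}
\item[$\bullet$] The characteristic function of a block and the (real) ECF are
\[
\CF(r;\psi)=\E\cos(r'Y_t),\qquad \CF_n(r)=\frac1{n'}\sum_t\cos(r'Y_t).
\]
We write $\|\cdot\|_g$ for the $L^2$ norm with weight $g(r)=\exp(-r'r)$.
\item[$\bullet$] For $1\le i\le2\rho$ and $y\in\R$, take the frequency $r$ for which $r'Y_t=U_{t+i}-yU_t+\sum_{l=1}^\rho\xi_lU_{t-l}$. Averaging $\CF_n(r)$ over a standard normal vector $\xi\in\R^\rho$ gives
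\[
H_{n,i}(y)=\frac1{n'}\sum_t\exp\Big(-\frac12\sum_{l=1}^\rho U_{t-l}^2\Big)\cos(U_{t+i}-yU_t).
\]
Its expectation $H_i(y;\psi)$ is the same average of $\CF(r;\psi)$.
\end{enumerate}
The characteristic function may have infinitely many singular hyperplanes. The averaging leaves only one singularity of order $\alpha$.

\begin{theorem}\label{Th.cusp}\rm
For $1\le i\le 2\rho$ and $\psi\in\Psi$, we have
\[
H_i(y;\psi)=\exp\big\{-\sigma^\alpha|y-a_i|^\alpha\big\}\,\Lambda_i(y;\psi),
\]
\[
\mbox{where}\quad\Lambda_i(y;\psi)=\E\exp\Big\{-\sigma^\alpha\sum_{j\neq0}\Big|a_{i+j}-ya_j+\sum_{l=1}^\rho\xi_la_{j-l}\Big|^\alpha\Big\}.
\]
For $y$ in a bounded interval and $\psi\in\Psi$, the function $\Lambda_i$ is bounded away from zero, and $\Lambda_i$ and $\partial_y\Lambda_i$ are Lipschitz in $(y,\psi)$.
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

\noindent
We therefore treat the position of the singularity as a free variable $b$, and set
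\[
M_i(y;b,\psi)=\exp\big\{-\sigma^\alpha|y-b|^\alpha\big\}\Lambda_i(y;\psi),\qquad \nabla_\delta F(y)=F(y+\delta)-F(y-\delta).
\]
Let $\delta_l=2^{-l}$ and $\lambda(N)=\sqrt{\log\log(N+16)}$. In the following steps, $\CF_n$ and $H_{n,i}$ are computed from the observed vector $x$, and minimizers are chosen measurably.
\begin{enumerate}
\item \emph{Pilot.} Let $\tilde\psi=(\tilde\nu,\tilde\zeta)$ minimize $\|\CF_n-\CF(\cdot\,;\psi)\|_g$ over $\Psi$. This is the criterion of \cite{NDDS}, applied to the differences. Put $\tilde N_l=n\delta_l^{\tilde\alpha}$.
\item \emph{Refinement.} For each $i$, start from $b_{-1}=a_i(\tilde\zeta)$. For $l=0,1,\ldots$, let $y_l$ be a point of $\delta_l\mathbb Z$ nearest to $b_{l-1}$, and put
\[
b_l=\arg\min_{|b-y_l|\le\delta_l}\big|\nabla_{\delta_l}H_{n,i}(y_l)-\nabla_{\delta_l}M_i(y_l;b,\tilde\psi)\big| .
\]
\item \emph{Stopping.} If $k$ is given, stop at the largest level $l(k)\geq0$ with $\tilde N_l\ge k^2$, or at $l(k)=0$ if there is none. If $k$ is unknown, fix a constant $A$ and stop at the largest $l\le l(1)$ such that
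\[
|b_j-b_{j-1}|\le\tau_j:=A\,\lambda(\tilde N_j)\,\delta_j\,\tilde N_j^{-1/2}\qquad\textrm{for all }1\le j\le l .
\]
Let $\hat a_i$ be the value of $b_l$ at the stopping level.
\item \emph{Inversion.} Minimize $\max_{i\le2\rho}|a_i(\zeta)-\hat a_i|$ over $\mathcal Z$. Denote the result by $\hat\zeta_k$ if $k$ is given, and by $\hat\zeta_*$ otherwise.
\end{enumerate}
There are $O(\log n)$ levels, each of which inverts a monotone function of one variable. No stable density and no residual is computed.

\subsection{Asymptotic properties}\noindent
We need two assumptions, both on the parametrization.

\begin{assump}\label{As1}\rm
$\Psi$ is a compact set of admissible parameters.
\end{assump}

\begin{assump}\label{As2}\rm
The map $\zeta\mapsto c(\cdot\,;\zeta)$ is one-to-one on $\mathcal Z$, and at each point of $\mathcal Z$ its partial derivatives are linearly independent functions of $z$.
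\end{assump}

\begin{rqm}\rm
Assumption \ref{As2} excludes redundant parameters, such as common autoregressive and moving average factors. The identification and weak dependence properties that we use are proved, not assumed.
\end{rqm}
Recall $r_n(k)$ from (\ref{rate}), and put
\[
r_n^*(k)=\big(\log\log(k+16)\big)^{1-1/\alpha}\,k^{2/\alpha-1}\,n^{-1/\alpha}+\frac kn .
\]

\begin{theorem}\label{Th.up}\rm
Suppose that Assumptions \ref{As1} and \ref{As2} hold, and fix $A$ larger than a constant which depends only on the model and on $\Psi$. For every $\epsilon>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, $1\le k\le n$ and $\psi\in\Psi$, with $\PP_\psi$-probability at least $1-\epsilon$,
\[
\Err_k(\hat\zeta_k)\le C\,r_n(k),\qquad \Err_k(\hat\zeta_*)\le C\,r_n^*(k),\qquad \Err_k(\tilde\nu)\le C\Big(\frac1{\sqrt n}+\frac kn\Big).
\]
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

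\section{Lower bounds}\label{Sec.4}\noindent
The following bounds apply to all estimators. They hold near every admissible point and for each coordinate, even if the other coordinates are known. Fix an admissible $\psi_0$ and one coordinate $\vartheta$ of $\psi$. Let $\psi_h$ be obtained from $\psi_0$ by adding $h$ to this coordinate.

\begin{theorem}\label{Th.low}\rm
Let $r=r_n(k)$ if $\vartheta$ is a coordinate of $\zeta$, and $r=n^{-1/2}+k/n$ if $\vartheta$ is $\alpha$ or $\sigma$. For every small enough $\kappa>0$, all large $n$ and all $1\le k\le n$, there is $h\in[\kappa r/2,\kappa r]$ such that every estimator $T$ of $\vartheta$ satisfies
\[
\max_{\psi\in\{\psi_0,\psi_h\}}\PP_\psi\big(\Err_k(T)>h/3\big)\ge\frac13 .
\]
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

\noindent
Hence, if $\Psi$ has an interior point, the rates of $\hat\zeta_k$ and $\tilde\nu$ in Theorem \ref{Th.up} are minimax. The next theorem shows that the extra factor for $\hat\zeta_*$ is necessary, even when $k$ is known to lie between two powers of $n$.

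\begin{theorem}\label{Th.adapt}\rm
Let $\vartheta$ be a coordinate of $\zeta$ and let $0<e_1<e_2<1/2$. There is $\kappa'>0$ with the following property. For all large $n$ and every estimator $T$ of $\vartheta$, there are an integer $k\in[n^{e_1},n^{e_2}]$ and $h\in[0,n^{-1/2}]$ such that
\[
\PP_{\psi_h}\big(\Err_k(T)>\kappa'\,r_n^*(k)\big)\ge\frac13 .
\]
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

\begin{rqm}\rm
The exponent in (\ref{rate}) has an informal explanation. The information on $\zeta$ behaves like $\sum Z_t^2$, and the $j$-th largest innovation has size $(n/j)^{1/\alpha}$. One might expect $k$ outliers to cancel the $k$ largest terms. In fact, for $k\le\sqrt n$,
\[
r_n(k)^{-2}\asymp\sum_{j\ge k^2}(n/j)^{2/\alpha},
\]
so they cancel the $k^2$ largest. The reason is that a shift of size $1/k$ in a noisy observation can be hidden by altering that observation with probability of order $1/k$.
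\end{rqm}

\section{Comparison with other methods}\label{Sec.5}\noindent
We compare Theorem \ref{Th.up} with the two procedures considered in \cite{NDDS}.
\begin{itemize}
\item The Two-Step Method begins with a Whittle criterion, and one outlier is enough to destroy it. If a single observation tends to infinity, the periodogram divided by the square of this observation tends uniformly to a constant. The limiting criterion no longer depends on the data.
\item For the ECF criterion with a fixed weight, applied to the differences, we obtain the bound $n^{-1/2}+k/n$, in the manner of \cite{CA}. This is optimal for $\nu$, and for $\zeta$ when $k\ge\sqrt n$. For $k\le\sqrt n$, the refinement step divides this bound by $(n/k^2)^{1/\alpha-1/2}$.
\end{itemize}
At the value $\alpha=1.6$ used in the simulations of \cite{NDDS}, the optimal error for $\zeta$ is of order $k^{1/4}n^{-5/8}$ up to $k=\sqrt n$. As regards the block length, $3\rho+1$ consecutive differences are enough. By Theorem \ref{Th.low}, neither longer blocks nor other weights can improve the rate, although the process is in general not Markovian.

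\section{Conclusion}\label{Sec.6}\noindent
We have obtained the minimax rates for all the parameters of the ARFISMA-S$\alpha$S model under Assumptions \ref{As1} and \ref{As2}, for every number of outliers, together with the cost of not knowing this number. At the level of rates, the results confirm that the ECF can be robust without losing information, provided that it is examined near the singularities of the characteristic function and at the right resolution.\\

\noindent
The results are asymptotic. We have not optimized the constants or the block length, and we make no claim about small samples. The cases $\alpha\le1$, skewed innovations and an unknown innovation law are not covered.

\section*{Appendix A: proof of Theorem \ref{Th.cusp}}\noindent
We begin with the coefficients. Fix an admissible $\psi_0$ and let $\omega$ run over the $s$-th roots of unity. With the values of $\psi_0$, put $d_\omega=d+D$ for $\omega=1$, $d_\omega=D$ otherwise, and $d_*=\max|d_\omega|<1/2$. By (\ref{cond1}) we can fix $\beta$ and $\eta$ such that
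\begin{equation}\label{beta}
1<\beta<\alpha,\qquad 0<\eta<\frac{\alpha-1}8,\qquad \frac1\beta+d_*+\eta<1 .
\end{equation}
For a small $x_0>0$, let $\mathcal W$ be the union of the circle $|w|=1-x_0$ and the segments $\{\bar\omega(1-x):0<x<x_0\}$. In integrals over $\mathcal W$ we write $x=1-|w|$. We put $d(w)=d_\omega$ on the segments and $d(w)=0$ on the circle.

\begin{lemma}\label{L.coef}\rm
The following hold uniformly for $\psi$ in a small ball around $\psi_0$.
\begin{enumerate}
\item[(a)] Let $G=\sum G_jz^j$ be $c$, a partial derivative of $c$ in $\zeta$, or an average of such functions. There is a complex measure $\mu$ on $\mathcal W$ with
\[
G_j=\int w^{j-1}\mu(\ud w)\quad(j\ge1),\qquad |\mu|(\ud w)\le Cx^{-d(w)-\eta}|\ud w| .
\]
\item[(b)] The sequences $(c_j)$, $(\partial_\zeta c_j)$ and $(\pi_j)$ are bounded in $\ell^\beta$. Moreover $|a_j|+|\partial_\zeta a_j|\le C\bar a_j$, where $\bar a_j=(1+|j|)^{-1-1/\alpha}$.
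\item[(c)] For $j\ge1$, $|a_j|\le C\varsigma_j$, where $\varsigma_j^2=\sum_{l=1}^\rho a_{j-l}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use the contour argument of singularity analysis \cite{FO}. The function $G$ is analytic in a disc of radius larger than $1/(1-x_0)$, slit along the rays $\omega[1,\infty)$. There it satisfies $|G(z)|\le C\prod_\omega|z-\omega|^{-d_\omega-\eta}$, where $\eta$ absorbs logarithms and the variation of the parameter. Push the contour in Cauchy's formula onto the circle $|z|=1/(1-x_0)$ and the two sides of the slits. Small circles around the points $\omega$ contribute nothing in the limit, as $d_\omega+\eta<1$. Now put $w=1/z$.

(b) Part (a) gives $|G_j|\le Cj^{d_*+\eta-1}$. The same argument applies to $1/c$, with $-d_\omega$ in place of $d_\omega$, and to $(1-z^s)G$, with $d_\omega-1$. We conclude by (\ref{beta}), taking the ball so small that $\alpha>\beta$ on it.

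(c) Let $\Pi(z)=\phi(z)\theta(z)\Phi(z^s)\Theta(z^s)(1-z^s)$. Then
\begin{equation}\label{logder}
a'(z)/a(z)=\Xi(z)/\Pi(z),\qquad \deg\Pi\le\rho,\quad \Pi(0)=1,\quad \deg \Xi\le\rho-1,
\end{equation}
for a polynomial $\Xi$ with bounded coefficients. The coefficient of $z^{j-1}$ in $\Pi a'=\Xi a$ gives $ja_j=\sum_{l=1}^\rho\{\Xi_{l-1}-(j-l)\Pi_l\}a_{j-l}$.
\end{proof}

\noindent
By compactness, the bounds on $a_j$ hold uniformly on a neighbourhood of $\Psi$. We now prove the theorem. Put $V_j=a_{i+j}-ya_j+\sum_l\xi_la_{j-l}$. Then
\[
U_i-yU_0+\sum_l\xi_lU_{-l}=\sum_jV_jZ_{-j},\qquad V_0=a_i-y .
\]
As in Theorem 3.1 of \cite{NDDS}, the independence of the $Z_j$ gives the stated formula. Let $S=\sigma^\alpha\sum_{j\neq0}|V_j|^\alpha$. Since $|V_j|\le C\bar a_j(1+|\xi|)$, we have $S\le C(1+|\xi|)^2$, so $\Lambda_i=\E e^{-S}\ge1/C$. Also $S$ is Lipschitz in $(y,\psi)$ with constant $C(1+|\xi|)^2$, so $\Lambda_i$ is Lipschitz. Writing $\langle u\rangle^\gamma=\mathrm{sign}(u)|u|^\gamma$, we have
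\[
\partial_y\Lambda_i=\E\Big[\alpha\sigma^\alpha e^{-S}\sum_{j\ge1}a_j\langle V_j\rangle^{\alpha-1}\Big].
\]
The sum is bounded by $C(1+|\xi|)$, so it remains to show that it is Lipschitz as a map into $L^1$. Consider a second point, marked by tildes, at a small distance $h$. We use
\[
|\langle u\rangle^{\alpha-1}-\langle v\rangle^{\alpha-1}|\le C|u-v|\,|u|^{\alpha-2}\qquad(u\neq0).
\]
This follows from the mean value theorem if $|u-v|\le|u|/2$, and from H\"older continuity otherwise. Since $\bar a_j\le j^{-3/2}$, it yields
\[
\big|a_j\langle V_j\rangle^{\alpha-1}-\tilde a_j\langle\tilde V_j\rangle^{\tilde\alpha-1}\big|\le Ch\,j^{-3/2}(1+|\xi|)\big(1+|a_j|\,|V_j|^{\alpha-2}\big),
\]
where the last term is absent if $a_j=0$. If $a_j\ne0$, then $V_j$ is normal with variance $\varsigma_j^2>0$ by Lemma \ref{L.coef}(c). As $-1<\alpha-2<0$, whatever the mean of $V_j$,
\[
|a_j|\,\E\big[(1+|\xi|)|V_j|^{\alpha-2}\big]\le C|a_j|\varsigma_j^{\alpha-2}\le C\varsigma_j^{\alpha-1}\le C .
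\]
Summing over $j$ completes the proof.\hfill\rule{1ex}{1ex}

\section*{Appendix B: proof of Theorem \ref{Th.up}}

\begin{lemma}\label{L.id}\rm
For $\psi,\psi'\in\Psi$,
\[
|\zeta-\zeta'|\le C\max_{i\le2\rho}|a_i(\zeta)-a_i(\zeta')|,\qquad |\psi-\psi'|\le C\|\CF(\cdot\,;\psi)-\CF(\cdot\,;\psi')\|_g .
\]
\end{lemma}
\begin{proof}
The maps $\zeta\mapsto(a_1,\ldots,a_{2\rho})$ and $\psi\mapsto\CF(\cdot\,;\psi)\in L^2(g)$ are continuously differentiable near $\mathcal Z$ and $\Psi$. For the second, differentiate the series $\log\CF$ term by term, using $\alpha>1$ and Lemma \ref{L.coef}(b). By compactness, it suffices to show that both maps and their differentials are one-to-one.

The numbers $a_1,\ldots,a_{2\rho}$ determine $a'/a$ modulo $z^{2\rho}$. By (\ref{logder}), the difference of two such functions is rational with a numerator of degree less than $2\rho$. So is any directional derivative of $a'/a$ in $\zeta$. Each therefore vanishes identically if it vanishes modulo $z^{2\rho}$. Since $a(0)=1$, Assumption \ref{As2} settles the first map.

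The function $\CF$ determines $H_i$. By Theorem \ref{Th.cusp}, $\partial_y\log H_i$ is the sum of $-\alpha\sigma^\alpha\langle y-a_i\rangle^{\alpha-1}$ and a locally Lipschitz function. As $\alpha<2$, this determines $a_i$, $\alpha$ and $\sigma$, and hence $\psi$. Suppose now that a directional derivative of $\CF$, denoted by a dot, vanishes. Then $\dot H_i=0$. Theorem \ref{Th.cusp}, applied to a compact neighbourhood of $\Psi$, shows that $\dot\Lambda_i$ is locally Lipschitz in $y$. So are the derivatives of $\sigma^\alpha|y-a_i|^\alpha$ in $\nu$. Thus $\dot a_i\langle y-a_i\rangle^{\alpha-1}$ is locally Lipschitz, which forces $\dot a_i=0$ for all $i$, and $\dot\zeta=0$. Finally $\log\E\cos(uU_0)=-|u|^\alpha\sigma^\alpha\sum|a_j|^\alpha$ gives $\dot\alpha=0$, and then $\dot\sigma=0$.
\end{proof}

\begin{lemma}\label{L.conc}\rm
For clean data, $\E\|\CF_n-\CF(\cdot\,;\psi)\|_g^2\le C/n$. Let $y$ lie in a bounded interval, $0<\delta\le1$, $N=n\delta^\alpha$ and $\Delta=|\nabla_\delta H_{n,i}(y)-\nabla_\delta H_i(y;\psi)|$. Then $\E(n\Delta)^2\le CN$, and there is a constant $C_1$ such that, for $N\ge1$,
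\[
\PP_\psi\big(n\Delta>C_1\lambda(N)\sqrt N\big)\le \frac4{\log^2(N+16)}+CN^{-(\alpha-1)/4}.
\]
\end{lemma}
\begin{proof}
The statistic $\nabla_\delta H_{n,i}(y)$ is the average of
\[
F_t=2\sin(\delta U_t)\,\sin(U_{t+i}-yU_t)\exp\Big(-\frac12\sum_{l=1}^\rho U_{t-l}^2\Big).
\]
Replace $Z_{t-j}$, $j\ge-2\rho$, by an independent copy $Z'$, and put $V=|Z_{t-j}|+|Z'|$. The block $Y_t$ moves by at most $C\bar a_jV$. Hence $F_t$ changes by at most
\[
C\min(1,\delta\bar a_jV)+C\min(1,\delta|U_t-a_jZ_{t-j}|)\,\min(1,\bar a_jV).
\]
The two factors in the last term are independent. By (\ref{mom}), the change has $L^2$ norm at most $C(\delta\bar a_j)^{\alpha/2}=C\delta^{\alpha/2}(1+|j|)^{-(\alpha+1)/2}$.

Let $F_t^j=\E[F_t\mid Z_{t-j},\ldots,Z_{t+2\rho}]$, with $F_t^{-2\rho-1}=\E F_t$. By Jensen's inequality, $\|F_t^j-F_t^{j-1}\|_2$ obeys the same bound. For fixed $j$, these differences are orthogonal in $t$. Summing over $j$, we obtain for every interval $I$ and every $J\ge1$
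\begin{equation}\label{var}
\Big\|\sum_{t\in I}(F_t^J-\E F_t)\Big\|_2^2\le C|I|\delta^\alpha,\qquad \Big\|\sum_{t\in I}(F_t-F_t^J)\Big\|_2^2\le C|I|\delta^\alpha J^{1-\alpha}.
\end{equation}
This proves the bound on $\E(n\Delta)^2$. The same argument for $\cos(r'Y_t)$ gives $\mathrm{Var}\,\CF_n(r)\le C|r|^\alpha/n$, and hence the first claim.

Now take $J=\lceil N^{1/4}\rceil$. By Chebyshev's inequality, $|\sum_t(F_t-F_t^J)|$ exceeds $\sqrt N$ with probability at most $CN^{-(\alpha-1)/4}$. Cut $\sum_t(F_t^J-\E F_t)$ into sums over intervals of length $J+2\rho$. Those of even rank are independent, and so are those of odd rank. Each is bounded by $CJ$, and their variances add up to at most $CN$ by (\ref{var}). By Bernstein's inequality, the total exceeds $u$ in absolute value with probability at most $4\exp\{-u^2/(CN+CJu)\}$. Since $J\lambda(N)\le C\sqrt N$, this is at most $4e^{-2\lambda(N)^2}$ when $u$ is a large multiple of $\lambda(N)\sqrt N$.
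\end{proof}

\noindent
In the rest of this appendix, $C$ does not depend on $\epsilon$ or $A$, and $n$ is large in terms of $\epsilon$.\\

\noindent$\bullet$ {\bf The good event.}
Put $N_l=n\delta_l^\alpha$. Let $\Delta_l$ be the maximum of the clean deviation $\Delta$ of Lemma \ref{L.conc}, with $\delta=\delta_l$, over $i\le2\rho$ and over the at most three points $y\in\delta_l\mathbb Z$ with $|y-a_i|\le\delta_l$. The $N_l$ decrease geometrically. By Lemma \ref{L.conc}, there are therefore $C_\epsilon\geq1$ and $N_\epsilon\geq2$ such that, with probability at least $1-\epsilon$, the clean data satisfy $\|\CF_n-\CF(\cdot\,;\psi)\|_g\le C_\epsilon n^{-1/2}$ and
\begin{align}
n\Delta_l&\le C_1\lambda(N_l)\sqrt{N_l}&&\textrm{whenever } N_l\ge N_\epsilon,\label{E2}\\
n\Delta_l&\le C_\epsilon\sqrt{N_l}&&\textrm{whenever } l=0\textrm{ or } k^2/2\le N_l\le8k^2 .\label{E3}
\end{align}
We work on this event, with any $x$ such that $d_H(x,X)<k$. The outliers affect at most $Ck$ blocks, so they change $\CF_n$ and $H_{n,i}$ by at most $Ck/n$, uniformly. Since $\|\CF(\cdot\,;\tilde\psi)-\CF(\cdot\,;\psi)\|_g\le2\|\CF_n-\CF(\cdot\,;\psi)\|_g$, Lemma \ref{L.id} gives
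\begin{equation}\label{pilot}
|\tilde\psi-\psi|\le C(C_\epsilon n^{-1/2}+k/n).
\end{equation}
This proves the claim on $\tilde\nu$. By Lemma \ref{L.id} again, it remains to bound $|\hat a_i-a_i|$.\\

\noindent$\bullet$ {\bf One level.}
By construction $|b_l-b_{l-1}|\le\frac32\delta_l$. So all the points involved are bounded, and
\begin{equation}\label{drift}
|b_{l'}-b_l|\le\tfrac32\delta_l\qquad(l'\ge l).
\end{equation}
For $|b-y|\le\delta$, the derivative of $\nabla_\delta M_i(y;b,\tilde\psi)$ in $b$ equals
\[
\tilde\alpha\tilde\sigma^{\tilde\alpha}\big\{(y+\delta-b)^{\tilde\alpha-1}M_i(y+\delta;b,\tilde\psi)+(b-y+\delta)^{\tilde\alpha-1}M_i(y-\delta;b,\tilde\psi)\big\}\ \ge\ \delta^{\tilde\alpha-1}/C .
\]
By Theorem \ref{Th.cusp}, $\partial_yM_i(y;b,\psi)$ is Lipschitz in $\psi$, uniformly in bounded $y$ and $b$. Since $H_i(y;\psi)=M_i(y;a_i,\psi)$, we get
\[
|\nabla_\delta H_i(y;\psi)-\nabla_\delta M_i(y;a_i,\tilde\psi)|\le C\delta|\tilde\psi-\psi| .
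\]
If $|b_{l-1}-a_i|\le\delta_l/2$, then $|y_l-a_i|\le\delta_l$, so $a_i$ competes in the minimization which defines $b_l$. Consequently
\begin{equation}\label{step}
|b_l-a_i|\le C\delta_l^{1-\tilde\alpha}\big(\Delta_l+k/n+\delta_l|\tilde\psi-\psi|\big).
\end{equation}
For $l=0$ this holds unconditionally, because $|b_{-1}-a_i|>1/2$ implies $|\tilde\psi-\psi|\ge1/C$.\\

\noindent$\bullet$ {\bf Induction.}
Let $k\le n^{2/3}$. By (\ref{pilot}), $|b_{-1}-a_i|\le1/2$, and $1/2\le\tilde N_l/N_l\le2$ at all levels with $\delta_l\ge1/n$. Only such levels occur below. Then (\ref{step}) reads
\begin{equation}\label{step2}
|b_l-a_i|\le C\delta_l\Big(\frac{n\Delta_l+k}{N_l}+\frac{C_\epsilon\delta_l^{1-\alpha/2}}{\sqrt{N_l}}\Big).
\end{equation}
For large $n$ we have $C_\epsilon\delta_l^{1-\alpha/2}\le\lambda(N_l)$ for all $l$. Indeed, either the left side is at most $1$, or $N_l$ exceeds a fixed multiple of $n$. With (\ref{E2}), we obtain
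\begin{equation}\label{step3}
|b_l-a_i|\le C_2\,\delta_l\Big(\frac{\lambda(N_l)}{\sqrt{N_l}}+\frac k{N_l}\Big),
\end{equation}
where $C_2$ does not depend on $\epsilon$. Enlarge $N_\epsilon$ so that the right side is at most $\delta_l/4=\delta_{l+1}/2$ whenever $N_l\ge N_\epsilon k$. By induction, (\ref{step2}) and (\ref{step3}) hold at every level with $N_l\ge N_\epsilon k$.\\

\noindent$\bullet$ {\bf The case where $k$ is given.}
If $k>\sqrt n$, then $l(k)=0$, and (\ref{E3}), (\ref{pilot}) and (\ref{step}) bound the error by $CC_\epsilon k/n$. Let $k\le\sqrt n$ and $l=l(k)$. Then $k^2/2\le N_l\le8k^2$, so $\delta_l\asymp(k^2/n)^{1/\alpha}$. If $k\ge2N_\epsilon$, then (\ref{E3}) and (\ref{step2}) give
\[
|\hat a_i-a_i|\le CC_\epsilon\,\delta_l/k\le CC_\epsilon\,k^{2/\alpha-1}n^{-1/\alpha}.
\]
If $k<2N_\epsilon$, let $j$ be the last level with $N_j\ge32N_\epsilon^2$. Then $j\le l$ and $|b_j-a_i|\le\delta_j/4$. By (\ref{drift}), $|\hat a_i-a_i|\le2\delta_j\le C(N_\epsilon^2/n)^{1/\alpha}$.\\

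\noindent$\bullet$ {\bf The case where $k$ is unknown.}
Since $\Err_k(\hat\zeta_*)$ increases with $k$, we may suppose that $k$ exceeds a constant depending on $\epsilon$. Note that $\tau_{j+1}\le2^{\tilde\alpha/2-1}\tau_j$, so that $\sum_{j>l}\tau_j\le C\tau_l$.

If $k>\lambda(n)\sqrt n$, then (\ref{E2}), (\ref{pilot}) and (\ref{step}) give $|b_0-a_i|\le CC_\epsilon k/n$. Moreover $|\hat a_i-b_0|\le C\tau_0\le CAk/n$.

Otherwise $k\le n^{2/3}$. Let $l^*$ be the last level with $\lambda(N_l)\sqrt{N_l}\ge k$. Then $N_{l^*}\asymp k^2/\lambda(k)^2$, so $N_{l^*}\ge N_\epsilon k$ and $l^*\le l(1)$. Put $t_l=\lambda(N_l)\delta_l/\sqrt{N_l}$. For $l\le l^*$, (\ref{step3}) gives $|b_l-a_i|\le2C_2t_l$. Since $t_{l-1}\le Ct_l$ and $\tau_l\asymp At_l$, all the tests up to level $l^*$ are passed once $A$ exceeds a constant independent of $\epsilon$. Therefore
\[
|\hat a_i-a_i|\le2C_2t_{l^*}+\sum_{j>l^*}\tau_j\le CA\,t_{l^*}\le CA\,\lambda(k)^{2-2/\alpha}k^{2/\alpha-1}n^{-1/\alpha}.
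\]
This completes the proof.\hfill\rule{1ex}{1ex}

\section*{Appendix C: proof of Theorem \ref{Th.low}}\noindent
We keep the notation of Lemma \ref{L.coef}. Let $\T_h$ be the $n\times n$ lower triangular Toeplitz matrix of the sequence $(c_j)$ at $\psi_h$. Under $\psi_h$,
\[
X=R^h+\T_h(Z_1,\ldots,Z_n)',\qquad R^h_t=\sum_{u\ge0}c_{t+u}Z_{-u}.
\]
Let $\eps=(\eps_1,\ldots,\eps_n)'$ be i.i.d. with density $f$. A map $v:\R^n\to\R^n$ is \emph{predictable} if $v_t(z)$ depends only on $z_1,\ldots,z_{t-1}$. In that case $z\mapsto z+v(z)$ is a bijection which preserves Lebesgue measure. Let $\mathcal F_k$ be the set of Borel functions $F:\R^n\to[0,1]$ with $|F(x)-F(x')|\le d_H(x,x')/k$, and put
\[
\mathcal D_k(\PP,\QQ)=\sup_{F\in\mathcal F_k}\Big|\int F\,\ud\PP-\int F\,\ud\QQ\Big| .
\]
This distance is at most the total variation distance $\mathrm{TV}(\PP,\QQ)$. If two universally measurable sets $E,E'$ are at Hamming distance at least $k$, then
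\begin{equation}\label{test}
\PP(E)+\QQ(E')\le1+\mathcal D_k(\PP,\QQ).
\end{equation}
To see this, use $F=(1-d_H(\cdot,E_0)/k)_+$ for compact subsets $E_0$ of $E$.

\begin{lemma}\label{L.tools}\rm
\begin{enumerate}
\item[(a)] If $v$ is predictable, the total variation distance between the laws of $\eps+v(\eps)$ and $\eps$ is at most $C(\E|v(\eps)|^2)^{1/2}$.
\item[(b)] Let $X^\tau$, $0\le\tau\le1$, be the images of a random vector under a smooth family of diffeomorphisms onto $\R^n$. Suppose that they have smooth positive densities $p_\tau$, and write $\partial_\tau X^\tau=W^\tau(X^\tau)$. Then the $\mathcal D_k$ distance between the laws of $X^0$ and $X^1$ is at most
\[
\frac1k\sum_{t=1}^n\int_0^1\E\Big[\big(|W_t^\tau|+|\partial_{x_t}W_t^\tau+W_t^\tau\,\partial_{x_t}\log p_\tau|\big)(X^\tau)\Big]\,\ud\tau .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (\ref{dens}), $(\log f)''$ is bounded. So the Kullback--Leibler divergence of $f(\cdot-u)$ from $f$ is at most $Cu^2$. Apply the chain rule and Pinsker's inequality.

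(b) We may assume that the bound is finite. The continuity equation $\partial_\tau p_\tau=-\sum_t\partial_{x_t}(p_\tau W_t^\tau)$ gives
\[
\int F\,(p_1-p_0)=-\sum_t\int_0^1\!\!\int F\,\partial_{x_t}(p_\tau W_t^\tau)\,\ud x\,\ud\tau .
\]
On almost every line parallel to the $t$-th axis, $p_\tau W_t^\tau$ and its derivative are integrable, so the derivative has integral zero. In the $t$-th term we may therefore subtract from $F(x)$ its value at $x_t=0$. The difference is at most $1/k$ in absolute value.
\end{proof}

\noindent
The next lemma controls the infinite past. For $w\in\mathcal W$, let $\pi^w\in\mathbb C^n$ consist of the coefficients of $z,\ldots,z^n$ in $z/\{(1-wz)c(z;\zeta_0)\}$.

\begin{lemma}\label{L.past}\rm
\begin{enumerate}
\item[(a)] $|\pi^w|\le C(x+1/n)^{d(w)-1/2}$. Also $\|\pi^w\|_{\gamma\wedge2}\le Cx^{d(w)-1/2-\eta}$ for $\gamma$ close enough to $2$.
\item[(b)] Let $G$ be as in Lemma \ref{L.coef}(a), and let $R_t=\sum_{u\ge0}G_{t+u}\xi_u$, where the $\xi_u$ are independent and symmetric with $\|\xi_u\|_\beta\le Ch$. Then $\E|\T_0^{-1}R|\le Ch\,n^{1/\beta+\eta-1/2}$. In particular, this tends to $0$ uniformly in $h\le n^{-1/2}$.
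\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Parseval's identity, $|\pi^w|^2$ is at most a constant times the integral of $|(1-wz)c(z;\zeta_0)|^{-2}$ over the circle $|z|=1-1/n$. Let $w$ lie on the segment attached to $\omega$. The arc near $\omega$ contributes at most
\[
C\int_{-1}^1\frac{(|u|+1/n)^{2d_\omega}}{(|u|+x+1/n)^2}\,\ud u\le C(x+1/n)^{2d_\omega-1}.
\]
The remaining arc contributes $O(1)$, because $d_*<1/2$. For $|w|=1-x_0$ the whole integral is $O(1)$. Next, Young's inequality and Lemma \ref{L.coef}(b) give $\|\pi^w\|_\beta\le C/x$. Interpolation between $\ell^\beta$ and $\ell^2$ proves the second bound.

(b) We have $\T_0^{-1}R=\sum_ub_u\xi_u$ with $b_u=\int w^u\pi^w\mu(\ud w)$. By Minkowski's inequality, (a) and (\ref{beta}),
\[
\Big(\sum_u|b_u|^\beta\Big)^{1/\beta}\le C+C\sum_\omega\int_0^1x^{-1/\beta-d_\omega-\eta}(x+1/n)^{d_\omega-1/2}\ud x\le Cn^{1/\beta+\eta-1/2}.
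\]
Now use (\ref{sum}) and $1/\beta+\eta<1$.
\end{proof}

\noindent
We come to the main step. Up to few outliers, a change of the filter is equivalent to a small predictable shift of the innovations. A single clipping level would not do under long memory, so we clip the innovations at level $K/x$ in the component of the filter which has memory length $1/x$.

\begin{lemma}\label{L.mask}\rm
Let $\vartheta$ be a coordinate of $\zeta$, let $K\ge1$, and let $h>0$ with $h\sqrt n$ below a small constant. There is a predictable map $v$, with Lipschitz constant at most $Ch\sqrt n\le1/4$, such that for $\gamma$ in a fixed neighbourhood of $2$,
\begin{equation}\label{vmom}
\|v_t(\eps)\|_\gamma\le ChK^{1-\alpha/\gamma}.
\end{equation}
Moreover, let $z$ solve $z=\eps+v(z)$, with $\eps$ independent of $R^0$, and let $\QQ$ be the law of $R^0+\T_0z$. Then
\begin{equation}\label{mask}
\mathcal D_k(\PP_{\psi_h},\QQ)\le C\,\frac{nhK^{1-\alpha}}k+Cnh^2K^{1-\alpha/2}+o(1),
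\end{equation}
where $o(1)$ is uniform in $h$, $K$ and $k$.
\end{lemma}
\begin{proof}
\emph{Decomposition.} Let $\mu$ represent $G=\{c(\cdot\,;\zeta_h)-c(\cdot\,;\zeta_0)\}/h$ as in Lemma \ref{L.coef}(a), and note that $G_0=0$. Let $\mathbf J_w$ be the Toeplitz matrix of $z/(1-wz)$, so that $\T_h-\T_0=h\int\mathbf J_w\,\mu(\ud w)$. Apply $\chi_K(y)=K\tanh(y/K)$ coordinatewise, and define
\[
v(\eps)=h\,\mathrm{Re}\!\int\T_0^{-1}\mathbf J_w\,\chi_{K/x}(\eps)\,\mu(\ud w),\qquad u(\eps)=h\,\mathrm{Re}\!\int\mathbf J_w\{\eps-\chi_{K/x}(\eps)\}\,\mu(\ud w).
\]
Both maps are smooth and predictable, and
\[
\T_h\eps=\T_0\{\eps+v(\eps)\}+u(\eps).
\]
The matrix $\T_0^{-1}\mathbf J_w$ is Toeplitz with entries from $\pi^w$, so its operator norm is at most $\sqrt n\,|\pi^w|$. Since $0\le\chi_K'\le1$ and $\int|\pi^w|\,|\mu|(\ud w)\le C$, the maps $v$ and $\T_0^{-1}u$ have Lipschitz constants at most $Ch\sqrt n\le1/4$.

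We have $|\chi_K(y)|\le\min(|y|,K)$ and $|y-\chi_K(y)|\le\min(|y|,y^2/K)$. By (\ref{mom}), (\ref{sum}) and Lemma \ref{L.past}(a),
\[
\|v_t(\eps)\|_\gamma\le Ch\int_{\mathcal W}x^{-1/2-2\eta}(K/x)^{1-\alpha/\gamma}|\ud w|\le ChK^{1-\alpha/\gamma},
\]
because $\alpha/\gamma>1/2+2\eta$ for $\gamma$ near $2$. The rows of $\mathbf J_w$ have $\ell^1$ norm at most $1/x$, so
\begin{equation}\label{umom}
\E|u_t(\eps)|\le Ch\int_{\mathcal W}x^{-d(w)-\eta-1}(K/x)^{1-\alpha}|\ud w|\le ChK^{1-\alpha},
\end{equation}
because $d_*+\eta<1-1/\alpha<\alpha-1$.

\emph{Removing $u$.} Build $R^0$ and $R^h$ from the same past innovations, and condition on these. Put
\[
X^\tau=R^h+\T_0\{\eps+v(\eps)\}+\tau u(\eps).
\]
Unconditionally, $X^1$ has law $\PP_{\psi_h}$. The Jacobian matrix of $\eps\mapsto X^\tau$ is $\T_0(\mathbf I+\mathbf E)$, where $\mathbf E$ is strictly lower triangular with norm at most $1/2$. So $p_\tau=\prod_jf(\eps_j)$, with $\eps$ regarded as a function of the observations. The vector $\varrho=\partial\eps/\partial x_t$ is the $t$-th column of $(\mathbf I+\mathbf E)^{-1}\T_0^{-1}$. It satisfies $|\varrho|^2\le4\sum\pi_j^2$, and $\varrho_j$ vanishes for $j<t$ and depends only on $\eps_1,\ldots,\eps_{j-1}$. Hence
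\[
\partial_{x_t}\log p_\tau=\sum_{j\ge t}\varrho_j\,(f'/f)(\eps_j)
\]
is a sum of martingale differences, and its second moment given $\eps_1,\ldots,\eps_{t-1}$ is at most $C$. The velocity $W_t^\tau=u_t(\eps)$ depends only on $\eps_1,\ldots,\eps_{t-1}$, and so not on $x_t$. By Lemma \ref{L.tools}(b) and (\ref{umom}), the $\mathcal D_k$ distance between the laws of $X^1$ and $X^0$ is at most $CnhK^{1-\alpha}/k$.

\emph{Comparison with $\QQ$.} Write $X^0=R^0+\T_0z'$, where $z'=\eps+v(\eps)+e$ and $e=\T_0^{-1}(R^h-R^0)$. Then
\[
z'-v(z')=\eps+\{e+v(\eps)-v(z')\},\qquad\textrm{whereas}\qquad z-v(z)=\eps .
\]
Given the past, the term in braces is predictable, with norm at most $2|e|+Ch\sqrt n\,|v(\eps)|$. By Lemma \ref{L.tools}(a) and (\ref{vmom}), the law of $X^0$ is within total variation distance $C\E|e|+Cnh^2K^{1-\alpha/2}$ of $\QQ$. Finally $\E|e|=o(1)$ by Lemma \ref{L.past}(b).
\end{proof}

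\noindent
We now prove the theorem. Let $h$ be $\kappa$ times the larger of the two terms of $r$. We show in three cases that
\begin{equation}\label{goal}
\mathcal D_k(\PP_{\psi_h},\PP_{\psi_0})\le C\kappa+o(1).
\end{equation}

\noindent$\bullet$ {\bf A coordinate of $\zeta$, with $k\le\sqrt n$.}
Take $K=(n/k^2)^{1/\alpha}$, so that $h=\kappa/(kK)$. Then
\[
nhK^{1-\alpha}/k=\kappa,\qquad nh^2K^{2-\alpha}=\kappa^2,\qquad h\sqrt n\le\kappa .
\]
So the right side of (\ref{mask}) is at most $C\kappa+o(1)$. In $z=\eps+v(z)$, the shift is a predictable function of $\eps$, and $|v(z)|\le2|v(\eps)|$ by the Lipschitz bound. Lemma \ref{L.tools}(a) and (\ref{vmom}) give $\mathrm{TV}(\QQ,\PP_{\psi_0})\le C\kappa$.\\

\noindent$\bullet$ {\bf Any coordinate, with $k>\sqrt n$.}
Here $h=\kappa k/n$. Let $\mathsf F_\tau$ and $f_\tau$ be the distribution function and the density of the innovations at $\psi_{\tau h}$. Put $Z_t^\tau=\mathsf F_\tau^{-1}(V_t)$, with i.i.d. uniform variables $V_t$, $t\in\mathbb Z$. Then $\partial_\tau Z_t^\tau=\varphi(Z_t^\tau)$, where $\varphi=-\partial_\tau\mathsf F_\tau/f_\tau$ is odd and $\varphi'=-(\partial_\tau f_\tau+\varphi f_\tau')/f_\tau$. By (\ref{dens}),
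\[
|\varphi(z)|+|\varphi'(z)|\le Ch(1+|z|)\log(2+|z|),\qquad\textrm{and so}\qquad\|Z_t^1-Z_t^0\|_\beta\le Ch .
\]
Build $R^0$ and $R^h$ from $Z^0$ and $Z^1$. We apply Lemma \ref{L.tools}(b), given the past, to
\[
X^\tau=(1-\tau)R^0+\tau R^h+\T_{\tau h}Z^\tau,\qquad W^\tau=R^h-R^0+(\partial_\tau\T_{\tau h})Z^\tau+\T_{\tau h}\,\varphi(Z^\tau),
\]
and then average over the past. By (\ref{sum}) and Lemma \ref{L.coef}(b), $\|W_t^\tau\|_\beta\le Ch$. Since $\T_{\tau h}$ has unit diagonal, $\partial_{x_t}W_t^\tau=\varphi'(Z_t^\tau)$. Finally $\partial_{x_t}\log p_\tau=\sum_{j=0}^{n-t}\pi_j\,(f_\tau'/f_\tau)(Z^\tau_{t+j})$ is bounded in every $L^\gamma$, by (\ref{dens}) and (\ref{sum}). H\"older's inequality gives $\mathcal D_k(\PP_{\psi_h},\PP_{\psi_0})\le Cnh/k=C\kappa$.\\

\noindent$\bullet$ {\bf A coordinate of $\nu$, with $k\le\sqrt n$.}
Here $h=\kappa/\sqrt n$. With the same coupling, the sample under $\psi_h$ is $R^0+\T_0(Z^1+e)$, where $e=\T_0^{-1}(R^h-R^0)$. By Lemmas \ref{L.tools}(a) and \ref{L.past}(b), removing $e$ costs $o(1)$ in total variation. By (\ref{dens}), the squared Hellinger distance between $f_1$ and $f_0$ is at most $Ch^2$. Replacing $Z^1$ by $Z^0$ thus costs at most $Ch\sqrt n=C\kappa$.\\

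\noindent
This proves (\ref{goal}). Given $T$, let $E$ and $E'$ be the events $\{\Err_k(T)\le h/3\}$ for the parameters $\psi_h$ and $\psi_0$. If $x\in E$, $x'\in E'$ and $d_H(x,x')<k$, then $T(x')$ is within $h/3$ of both values of $\vartheta$, which is impossible. So (\ref{test}) applies. For small $\kappa$ and large $n$ it gives $\PP_{\psi_h}(E)+\PP_{\psi_0}(E')\le4/3$, and the theorem follows.\hfill\rule{1ex}{1ex}

\section*{Appendix D: proof of Theorem \ref{Th.adapt}}\noindent
Let $\kappa\in(0,1)$ be small, $\lambda^2=\log\log n$ and $J=\lfloor(e_2-e_1)\sqrt{\log n}\rfloor-1$. For $0\le l\le J$ put
\[
k_l=\big\lceil n^{e_1}e^{l\sqrt{\log n}}\big\rceil,\qquad K_l=\Big(\frac{\lambda^2n}{k_l^2}\Big)^{1/\alpha},\qquad h_l=\frac{\kappa\lambda^2}{k_lK_l}\asymp\kappa\,r_n^*(k_l).
\]
The $h_l$ increase with $l$, the $k_l$ lie in $[n^{e_1},n^{e_2}]$, and for some $\iota>0$,
\[
nh_lK_l^{1-\alpha}/k_l=\kappa,\qquad nh_l^2K_l^{2-\alpha}=\kappa^2\lambda^2,\qquad h_l\sqrt n\le n^{-\iota}.
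\]
For $1\le l\le J$, Lemma \ref{L.mask} provides $v^l$ and $\QQ_l$ with $\mathcal D_{k_l}(\PP_{\psi_{h_l}},\QQ_l)\le C\kappa+o(1)$. We claim that
\begin{equation}\label{mix}
\mathrm{TV}\Big(\frac1J\sum_{l=1}^J\QQ_l,\ \PP_{\psi_0}\Big)\le C\sqrt\kappa+o(1).
\end{equation}
It suffices to compare the laws of the innovations. The solution of $z=\eps+v^l(z)$ has likelihood ratio $L_l(z)=\prod_tf(z_t-v_t^l(z))/f(z_t)$ with respect to $\eps$. Let
\[
\Gamma_l=\Big\{z:\ |v^l(z)|^2\le\kappa\lambda^2,\quad \sum_t|v_t^l(z)v_t^j(z)|\le(\log n)^{-2}\ \textrm{ for all }j\neq l\Big\}.
\]

\noindent$\bullet$ {\bf The truncation removes little mass.}
Let $\gamma>2$ be close to $2$, with conjugate exponent $\gamma'$. If $K_l<K_j$, apply H\"older's inequality and (\ref{vmom}), with $\gamma$ for $v^l$ and $\gamma'$ for $v^j$. This gives
\[
\E\sum_t|v_t^l(\eps)v_t^j(\eps)|\le C\lambda^2(K_l/K_j)^{\alpha(1/2-1/\gamma)}\le C\lambda^2e^{-\sqrt{\log n}/C}.
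\]
By symmetry, the last bound holds for all $j\neq l$. If $z=\eps+v^l(z)$, then $|v^l(z)|\le2|v^l(\eps)|$, and $|v^j(z)-v^j(\eps)|\le Cn^{-\iota}|v^l(\eps)|$ for every $j$. Since $\E|v^j(\eps)|^2\le C\kappa^2\lambda^2$, replacing $\eps$ by $z$ changes the expectation above by at most $C\lambda^2n^{-\iota}$. Markov's inequality and a union bound over $j$ now give
\[
\E[(L_l\mathbf 1_{\Gamma_l})(\eps)]\ge1-C\kappa-o(1).
\]

\noindent$\bullet$ {\bf The second moment.}
Since $f'/f$ is bounded, $|f(y-u)/f(y)-1|\le e^{C|u|}-1$. Therefore
\[
I(u,u'):=\int\frac{f(y-u)f(y-u')}{f(y)}\,\ud y\le1+(e^{C|u|}-1)(e^{C|u'|}-1).
\]
In particular $I(u,u)\le e^{Cu^2}$, and $I(u,u')\le\exp(Ce^{C\lambda}|uu'|)$ for $|u|,|u'|\le\lambda$. By predictability, $L_lL_j/\prod_tI(v_t^l,v_t^j)$ has mean one under the law of $\eps$. It follows that
\[
\E[L_l^2\mathbf 1_{\Gamma_l}]\le(\log n)^{C\kappa},\qquad \E[L_lL_j\mathbf 1_{\Gamma_l\cap\Gamma_j}]\le\exp\{Ce^{C\lambda}(\log n)^{-2}\}=1+o(1)\quad(j\ne l).
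\]
For small $\kappa$ the first bound is $o(J)$. Thus $\bar L=J^{-1}\sum_lL_l\mathbf 1_{\Gamma_l}$ satisfies $\E\bar L^2\le1+o(1)$ and $\E\bar L\ge1-C\kappa-o(1)$. Hence $\E(\bar L-1)^2\le C\kappa+o(1)$, which proves (\ref{mix}).\\

\noindent
Given $T$, let $E_l$ be the event $\{\Err_{k_l}(T)\le h_l/3\}$, for the parameter $\psi_{h_l}$ if $l\ge1$ and for $\psi_0$ if $l=0$. Suppose that $x\in E_l$, $x'\in E_0$ and $d_H(x,x')<k_l$ for some $l\geq1$. Then $T(x')$ is within $h_l/3$ of two numbers which differ by $h_l$, which is impossible. So (\ref{test}) gives
\[
\PP_{\psi_{h_l}}(E_l)+\QQ_l(E_0)\le1+C\kappa+o(1).
\]
Average over $l$ and use (\ref{mix}). For small $\kappa$ and large $n$,
\[
\frac1J\sum_{l=1}^J\PP_{\psi_{h_l}}(E_l)+\PP_{\psi_0}(E_0)\le\frac43 .
\]
One of these probabilities is therefore at most $2/3$, which proves the theorem.\hfill\rule{1ex}{1ex}

\end{document}
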